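\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\def\R{\mathbb{R}}
\def\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \bf A Nested Conjugate Subgradient Method}

\vspace{5pt}

{\Large \bf with a Dimension-Free Polylogarithmic}

\vspace{5pt}

{\Large \bf Complexity Estimate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We describe a non-monotone conjugate subgradient type method that converges faster than any power of the iteration number on every convex function with bounded level sets. Its complexity is governed by the shape of these sets. If they are uniformly comparable with ellipsoids having $q$ length scales, the largest scale being a power of the level gap, then accuracy $\varepsilon$ requires $O(\log^{q}(1/\varepsilon)(\log\log(1/\varepsilon))^{2})$ subgradient calculations, with a constant independent of the dimension. The centers and axes of the ellipsoids are unknown and may change with the level. No smooth substructure or strict complementarity is needed. We also prove that no deterministic method can reduce the exponent $q$.
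\end{abstract}

\section{Introduction}

Let a convex function $f:\R^n\to\R$ have bounded level sets, and consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
with optimal value $f^*$ and solution set $X^*$. An {\em evaluation} at a point $x$ returns $f(x)$ and one subgradient, whose choice we do not control. We write $\varphi_k$ for the least value found in $k$ evaluations.

Conjugate subgradient methods \cite{Lem75,Wol75} obtain each direction as a convex combination of the previous direction and a new subgradient. Konnov \cite{Kon19} proposed a non-monotone method of this kind without line-search. His main theorem states that, if a restart threshold is large enough, then some limit point solves (\ref{prob}) and the best values tend to $f^*$. It gives no rate. For general Lipschitz convex functions, any estimate independent of $n$ has order at least $\varepsilon^{-2}$, whereas the logarithmic estimates of cutting plane methods grow with $n$; see \cite{NY83}. Three kinds of additional information are known to help.

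The first is a growth condition. A sharp minimum gives linear convergence \cite{Pol69}, but quadratic or slower growth alone gives only power rates for non-smooth functions; see \cite{JTZ26} for optimal parameter-free methods. The second is a smooth substructure. Davis and Jiang \cite{DJ22} proved a local dimension-free estimate $O(\log^3(1/\varepsilon))$ for a randomized method. They allow non-convex functions, but require quadratic growth and a regular active manifold; see also \cite{KL24}. Lin and Zhang \cite{LZ26} proved linear convergence for piecewise smooth functions with quadratic growth, provided that the bundle holds as many cuts as there are pieces. The third is the presence of a few scales in a smooth function. Kelner et al.\ \cite{KMS22} treat sums of smooth strongly convex functions on unknown orthogonal subspaces by a recursive method. Nearly linear convergence under fourth-order growth is proved in \cite{DDJ24,DD26}.

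We show that, for convex functions, the rough shape of the level sets is by itself enough for a dimension-free polylogarithmic estimate. With $q$ scales, in the sense of (A3) below, the estimate is
\begin{equation}\label{rate}
O\bigl(\log^q(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\bigr),
\end{equation}
and the exponent $q$ is optimal. Every function covered by Konnov's theorem has a finite $q$, and the final version of our method needs no parameters. Convex functions of the class in \cite{DJ22} have $q=2$, so (\ref{rate}) improves the order obtained there. Convex finite maxima of smooth functions with quadratic growth at a unique solution also have $q=2$, however degenerate that solution is.

Several ingredients are borrowed. We use Polyak's step \cite{Pol69}, target levels as in \cite{LNN95}, and the radial transformation of Renegar \cite{Ren16}. The aggregation of steps follows ideas of Haugazeau \cite{Hau68} and of Gearhart and Koshy \cite{GK89}. Recursion over scales appears in \cite{KMS22}, and geometric cancellation of the steep component of a subgradient in \cite{DJ22}. The main new difficulty is that the current point may be very close to the boundary of a level set, and we cannot check this. We turn every failure of the recursion into an inequality that exposes this closeness, and then move the point. The number of moves is bounded by a triangular matrix argument going back to \cite{Jam72,KP70}; related arguments are used in online learning \cite{AAD23}.

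The result is theoretical and concerns a new method, not the method of \cite{Kon19} itself. Only vector operations are used, but the method contains short bisections, its storage grows with the accuracy, and the constant in (\ref{rate}) is very large.

\section{Basic Preliminaries}

Below, $B(x,\rho)$ is the closed Euclidean ball, and ellipsoids are non-degenerate and centered at the origin. We need John's theorem \cite{Joh48} and Hilbert's inequality with Schur's constant \cite{MV74}. The vector form of the latter follows by applying the scalar form to each coordinate.

\begin{lemma}\label{john}
For every compact convex set $S\subset\R^n$ with non-empty interior there are a point $c$ and an ellipsoid $E$ such that $c+E\subseteq S\subseteq c+nE$.
\end{lemma}

\begin{lemma}\label{hilb}
For any vectors $v^1,\dots,v^K,w^1,\dots,w^K$ of a Euclidean space,
$$
\Bigl|\sum_{i\ne l}\frac{\langle v^l,w^i\rangle}{i-l}\Bigr|
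\le\pi\Bigl(\sum_l\|v^l\|^2\Bigr)^{1/2}\Bigl(\sum_i\|w^i\|^2\Bigr)^{1/2}.
$$
\end{lemma}

Next, take a convex function $F:\R^n\to\R$, a point $x$, and numbers $\ell<t$ with $F(x)<t$. Set $S=\{w\mid F(w)\le t\}$ and
\begin{equation}\label{rad}
\Pi=\{g\mid \langle g,w-x\rangle\le1\ \ \forall w\in S\},\qquad
h(y)=\sup_{\psi}\frac{\psi(y)-\ell}{t-\psi(x)},
\end{equation}
where $\psi$ runs over the affine minorants of $F$. The set $\Pi$ is convex and bounded. It contains $0$ and the gradients of all the fractions in (\ref{rad}). Hence $h$ is finite and convex. Note that $F(w)\le\ell$ implies $h(w)\le0$.

\begin{lemma}\label{radial}
Let $\tau>0$ and $y_\tau=(y+\tau x)/(1+\tau)$. Then $h(y)\le\tau$ if and only if
\begin{equation}\label{rtest}
F(y_\tau)\le(\ell+\tau t)/(1+\tau).
\end{equation}
In that case $y-x\in(1+\tau)(S-x)$. Otherwise, the evaluation at $y_\tau$ supplies $g\in\Pi$ such that $h(w)\ge\tau+\langle g,w-y\rangle$ for all $w$.
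\end{lemma}
{\bf Proof.} The inequality $\psi(y)-\ell\le\tau(t-\psi(x))$ is the same as $\psi(y_\tau)\le(\ell+\tau t)/(1+\tau)$. This gives the equivalence, and (\ref{rtest}) implies $y_\tau\in S$. If (\ref{rtest}) fails, take the linearization $\psi$ of $F$ at $y_\tau$ and $g=\nabla\psi/(t-\psi(x))$. \QED

A {\em link} from $y$ to $y'$ with level $\alpha>0$, weight $\lambda\ge0$ and gain $\sigma\ge0$ is the pair of relations $y-y'\in\lambda\Pi$ and
\begin{equation}\label{link}
\|y'-w\|^2\le\|y-w\|^2+2\lambda(h(w)-\alpha)-\sigma\quad\forall w\in\R^n.
\end{equation}
It is stored as its end points and the numbers $\lambda,\sigma$. We call it {\em straight} if $\sigma=\|y-y'\|^2$, and {\em trivial} if $y'=y$ and $\lambda=\sigma=0$.

\begin{lemma}\label{links}
(i) Let $p\in\Pi$, $\lambda>0$ and $y'=y-\lambda p$. These data define a straight link of level $\alpha$ if and only if $h(w)\ge\alpha+\langle p,w-y'\rangle$ for all $w$.

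(ii) The level of a link may be lowered. Links of the same level from $y$ to $y'$ and from $y'$ to $y''$ can be joined into a link from $y$ to $y''$ by adding their weights and their gains.

(iii) Given a link with $y'\ne y$, set $\chi=(1+\sigma/\|y-y'\|^2)/2$ and $\hat y=y+\chi(y'-y)$. Then there is a straight link from $y$ to $\hat y$ with the same level and with weight $\chi\lambda$, and
$$
\|\hat y-y\|\ge\max\{\sqrt\sigma,\ \|y'-y\|/2\}.
$$

(iv) If a link has $y'=y$ and $\sigma>0$, then $h>0$ everywhere.
\end{lemma}
{\bf Proof.} Part (i) follows from
$\|y'-w\|^2-\|y-w\|^2+\|y-y'\|^2=2\langle y-y',w-y'\rangle$.
For (ii), add the inequalities and use the convexity of $\Pi$. In (iii), inequality (\ref{link}) reads $\langle y-y',w-\hat y\rangle\le\lambda(h(w)-\alpha)$, so (i) applies with $p=(y-y')/\lambda$. Also, $\|\hat y-y\|$ is the arithmetic mean of $\|y'-y\|$ and $\sigma/\|y'-y\|$. Part (iv) is immediate from (\ref{link}). \QED

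The operation in (iii) will be called {\em straightening}. If $y'=y$ and $\sigma=0$, it produces the trivial link.

\section{The Basic Method and Its Convergence}

The first two assumptions are those of \cite{Kon19}.

\medskip
{\bf (A1)} {\em $f$ is finite and convex on $\R^n$.}

{\bf (A2)} {\em Some level set $S(t)=\{x\mid f(x)\le t\}$ is non-empty and bounded.}
\medskip

The third one names the parameters of our estimate. It involves the starting point $x^0$, positive integers $q,\kappa,\Delta$, and a number $r\in[0,1]$.

\medskip
{\bf (A3)} {\em We have $f(x^0)-f^*\le\Delta$, and $f$ is $\kappa\Delta$-Lipschitz on $S(f^*+5\Delta)$. For each $\eta\in(0,5]$, the set $S=S(f^*+\eta\Delta)$ satisfies
\begin{equation}\label{sand}
c+E\subseteq S\subseteq c+\kappa E
\end{equation}
for some point $c$ and some ellipsoid $E$ whose semi-axes take their lengths from a list $0<a_1\le\dots\le a_q$ with $\eta^r/\kappa\le a_q\le\kappa\eta^r$.}
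\medskip

Here $c$, $E$ and the list may depend on $\eta$ arbitrarily, and the method does not know them. Not every member of the list has to occur. In particular, if the semi-axes have at most $q-1$ different lengths, we can enlarge $\kappa$ and take $r=0$, $a_q=\kappa$. So, by Lemma \ref{john}, {\em (A1) and (A2) always imply (A3) with $q=n+1$, $r=0$ and suitable $\kappa,\Delta$.} The interesting case is that of $q$ much smaller than $n$.

In this section $q,r,\kappa,\Delta$ are given. We fix the constants
$$
K=\lceil e^{10^4\kappa^2}\rceil,\quad \Lambda=14K^2,\quad
\gamma=\frac{1}{12^{q}\Lambda},\quad N=\lceil(10^4\kappa^3/\gamma)^2\rceil,\quad \tau_0=\frac1{200}.
$$

We begin with a test of whether a convex function $F$ reaches a level $\ell$. Its data are $F$, $x$, $t$, $\ell$ and positive numbers $\delta$, $\rho\le D$, with $0<t-\ell\le5\delta$. We use the notation (\ref{rad}) and set
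$$
T=\lceil\log_2(800D/\rho)\rceil,\qquad A=2^T\tau_0,\qquad L=4N^2(q+T).
$$
The test relies on procedures ${\rm CS}_j(y,\alpha)$, where $1\le j\le q$ and $\alpha\in\{\tau_0,2\tau_0,4\tau_0,\dots,A\}$. Each returns a link of level $2^{-j}\alpha$ from $y$ to a point $y'$, and a {\em control vector} $\zeta\in\Pi$. It may declare {\em success}; then $h(y')\le\alpha$ and we set $\zeta=0$.

\medskip
\noindent{\bf Procedure ${\rm CS}_1(y,\alpha)$.}

{\em Step 1:} If $h(y)\le\alpha$, return the trivial link with success.

{\em Step 2:} By bisection of the exponent, find $\tau\in\{\alpha,2\alpha,4\alpha,\dots,A\}$ such that $h(y)>\tau$ and either $h(y)\le2\tau$ or $\tau=A$. Let $g$ be the corresponding vector of Lemma \ref{radial}. Set $z:=y$, $\zeta:=g$, and return the straight link from $y$ to $y':=y-\tau g/(2\|g\|^2)$.

\medskip
\noindent{\bf Procedure ${\rm CS}_{j+1}(y,\alpha)$.}

{\em Step 0:} Set $z:=y$, $\tau:=A$, and take the trivial link from $y$ to $z$.

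{\em Step 1:} Set $v:=z$, $i:=0$, and take the trivial link from $z$ to $v$.

{\em Step 2:} Set $i:=i+1$. Call ${\rm CS}_j(v,\tau)$ to obtain a link from $v$ to $v'$ and a control vector $\zeta^i$. If the call is unsuccessful or $i>N$, go to Step 4.

{\em Step 3:} Join the links from $y$ through $z$ and $v$ to $v'$, and set $z:=v'$. If $\tau=\alpha$, return this link with success. Otherwise set $\tau:=\tau/2$ and go to Step 1. ({\em value restart})

{\em Step 4:} Straighten the link from $v$ to $v'$, obtaining the end point $\hat v$. If $i>N$ and $\|\hat v-v\|\le\|v-z\|/N$, or if $i=L$, go to Step 6.

{\em Step 5:} Join the links from $z$ to $v$ and from $v$ to $\hat v$, straighten the result, and take its end point as the new $v$. Go to Step 2. ({\em conjugate step})

{\em Step 6:} Write $v=z-\mu p$, where $\mu$ is the weight of the link from $z$ to $v$. Set
$$
y':=z-\frac{2^{-j-1}\tau}{\|p\|^2}\,p,\qquad
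\zeta:=\frac13\Bigl(p+\zeta^i+\frac1N\sum_{l=1}^N\zeta^l\Bigr).
$$
Return the link from $y$ to $z$ joined with the straight link from $z$ to $y'$. ({\em long step})
\medskip

If the two links in Step 5 have weights $\mu,\nu$ and directions $p,g$, the new direction is $(\mu p+\nu g)/(\mu+\nu)$. This is a conjugate subgradient update. By Lemma \ref{links},
\begin{equation}\label{grow}
\|v_{\rm new}-z\|^2\ge\|v-z\|^2+\|\hat v-v\|^2.
\end{equation}
Unsuccessful calls return positive gains, so $v\ne z$ in Step 6. The link from $z$ to $v$ has level $2^{-j}\tau$, hence
$$
h(w)\ge2^{-j}\tau+\langle p,w-z\rangle=2^{-j-1}\tau+\langle p,w-y'\rangle\quad\forall w.
$$
Thus all the returned links have the stated levels.

\medskip
\noindent{\bf Test.}

{\em Step 0:} If $F(x)>t-2\delta$, stop with outcome (c) and $s\equiv1$.

{\em Step 1:} Make $N$ consecutive calls ${\rm CS}_q(\cdot,\tau_0)$, the first at $x$ and each later one at the end point of the previous one. If a call succeeds, stop with outcome (a) and the point $(y'+\tau_0x)/(1+\tau_0)$.

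{\em Step 2:} If the sum of the $N$ gains exceeds $D^2$, stop with outcome (b). Otherwise stop with outcome (c) and the affine function $s(w)=1+\langle\bar\zeta,x-w\rangle$, where $\bar\zeta$ is the mean of the $N$ control vectors.

In addition, the test is interrupted with outcome (b) if any procedure is called at a point outside $B(x,2D)$, if $g=0$ in ${\rm CS}_1$, or if a link as in Lemma \ref{links}(iv) is to be straightened.
\medskip

We call the data {\em regular} if $F(x)\le t-2\delta$, the set $S=\{w\mid F(w)\le t\}$ contains $B(x,\rho)$, and (\ref{sand}) holds for an ellipsoid with semi-axes from a list $a_1\le\dots\le a_q$ such that $D\le10\kappa^3a_q$.

Suppose that the data are regular. Assign to each axis of $E$ an index $j$ for which its semi-axis is $a_j$, and let $U_j$ be the span of the axes with indices greater than $j$. Set $b=402\kappa$. Since $S-x\subseteq2\kappa E$, Lemma \ref{radial} gives
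\begin{equation}\label{near}
h(y)\le\tau,\ \ \tau\ge\tau_0\quad\Longrightarrow\quad \dist(y-x,U_j)\le b\tau a_j.
\end{equation}
Since $c+E\subseteq S$, the affine function $\beta(g)=1+\langle g,x-c\rangle$ satisfies
\begin{equation}\label{beta}
\beta(g)\ge\max_{e\in E}\langle g,e\rangle\ge0\quad\forall g\in\Pi.
\end{equation}
Thus large values of $\beta$ cannot cancel when control vectors are averaged. Put $\Lambda_j=2\cdot6^{q-j}\Lambda$, so that $\gamma\le2^{-q}/(2\Lambda_1)$.

\begin{lemma}\label{key}
Let the data be regular, and let ${\rm CS}_j(y,\alpha)$ return a link with gain $\sigma$ and a control vector with $\beta(\zeta)\le\Lambda_j$. Put $d'=\max\{\sqrt\sigma,\|y'-y\|/2\}$. Then
\begin{equation}\label{keyeq}
\dist(y-x,U_j)\le(3+2b/\gamma)d'+b\alpha a_j.
\end{equation}
If the call is unsuccessful, then also $\sqrt\sigma\ge\gamma\alpha a_j$.
\end{lemma}
{\bf Proof.} Regularity gives $\Pi\subseteq B(0,1/\rho)$ and $h(x)\le2$. Hence $h\le4D/\rho\le A$ on $B(x,2D)$. It follows that $h(z)\le2\tau$ in ${\rm CS}_1$, and also on every entry to Step 1 of the other procedures.

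For a successful call, (\ref{keyeq}) follows from (\ref{near}) applied to $y'$. For an unsuccessful call it suffices to prove that the final $z$ and $\tau$ satisfy
\begin{equation}\label{long}
\|y'-z\|\ge\gamma\tau a_j.
\end{equation}
Indeed, $d'\ge\sqrt\sigma\ge\|y'-z\|$ and $\tau\ge\alpha$, while (\ref{near}) gives
$$
\dist(y-x,U_j)\le\|y-y'\|+\|y'-z\|+2b\tau a_j.
$$

For $j=1$, (\ref{beta}) gives $\|g\|\le\Lambda_1/a_1$, and (\ref{long}) follows. Assume the lemma for $j$, and consider ${\rm CS}_{j+1}$ at Step 6. Put $d=\|v-z\|$.

First we show that $i<L$. Both $z$ and $v$ have been call points, so $d\le4D$. After the first conjugate step with the final $\tau$, the distance $\|v-z\|$ was at least $2^{-q}\tau_0\rho$, since this bounds $\sqrt\sigma$ from below in every unsuccessful call. By (\ref{grow}), every conjugate step with $i>N$ increased $\log_2\|v-z\|^2$ by at least $\log_2(1+N^{-2})\ge N^{-2}$. There were therefore at most $2N^2(q+T)$ such steps. Hence $i<L$, and so $i>N$ and $\|\hat v-v\|\le d/N$.

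By (\ref{beta}) and $\beta(\zeta)\le\Lambda_{j+1}$, we have $\beta(p)\le\Lambda_j$ and $\beta(\zeta^i)\le\Lambda_j$. Moreover, $\beta(\zeta^l)\le\Lambda_j$ for at least half of the indices $l\le N$. These first $N$ calls were unsuccessful, so the induction hypothesis and (\ref{grow}) give
$$
d\ge\sqrt{N/2}\;\gamma\tau a_j.
$$
Apply (\ref{keyeq}) to the last call, for which $d'\le\|\hat v-v\|$, and apply (\ref{near}) to $z$. Since $N\ge(20b/\gamma)^2$, we obtain
$$
\dist(v-z,U_j)\le(3+2b/\gamma)\frac dN+3b\tau a_j\le\frac d2.
$$
So the projection of $p$ onto $U_j$ has norm at least $\|p\|/2$. The ellipsoid $E$ contains the ball of radius $a_{j+1}$ in $U_j$. Now (\ref{beta}) yields $\|p\|\le2\Lambda_1/a_{j+1}$, which proves (\ref{long}) for $j+1$. \QED

\begin{lemma}\label{test}
The test uses at most $1+N(2L)^{q-1}(2+\log_2(T+1))$ evaluations. Its outcomes have the following properties.

(a) The returned point $u$ satisfies $F(u)\le\ell+\delta/40$.

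(b) $F>\ell$ on $B(x,D)$.

(c) If the data are regular, then $s\ge0$ on $S$, $s(x)=1$, and $\max_S s>\Lambda$.
\end{lemma}
{\bf Proof.} A call of ${\rm CS}_{j+1}$ makes at most $N(T+1)+L\le2L$ calls of ${\rm CS}_j$, which gives the count. Property (a) follows from (\ref{rtest}) and $\tau_0(t-\ell)\le\delta/40$.

Suppose that $w\in B(x,D)$ and $F(w)\le\ell$. Then $h(w)\le0$, which excludes $g=0$ and the case of Lemma \ref{links}(iv). By (\ref{link}), every link starting at $x$ ends in $B(x,2D)$ and has gain at most $D^2$. Every call point is the end of such a link, and the $N$ links of the test can be joined into one. So outcome (b) cannot occur.

In case (c), the first two properties hold because $\bar\zeta\in\Pi$. If $s(c)=\beta(\bar\zeta)\le\Lambda$, then at least $N/2$ calls have $\beta(\zeta)\le2\Lambda=\Lambda_q$. By Lemma \ref{key}, the total gain is at least $(N/2)(\gamma\tau_0a_q)^2>D^2$, a contradiction. \QED

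Note that (a) and (b) do not require regularity. Outcome (c) shows that $x$ is close to the boundary of $S$, and we will respond by moving $x$.

We now describe the method. Dividing $f$ by $\Delta$, we assume that $\Delta=1$. Stage $m$ has a point $u^m$ and the quantities
$$
\begin{array}{c}
f_m=f(u^m),\quad \delta_m=(3/4)^m,\quad t_m=f_m+4\delta_m,\quad \ell_m=f_m+\delta_m,\\[4pt]
S_m=S(t_m),\quad \rho_m=\delta_m/\kappa,\quad D_m=10\kappa^2\delta_m^r.
\end{array}
$$
It also has a list of points $y^1,\dots,y^k$, whose current mean is its {\em center} $\bar x^m$, and a list of affine functions $s_1,\dots,s_{k-1}$. These lists are kept when later stages begin. A {\em test of stage $m$} uses $(x,t,\delta,\rho,D)=(\bar x^m,t_m,\delta_m,\rho_m,D_m)$.

\medskip
\noindent{\bf Method (NCS).}

{\em Step 0:} Set $m:=0$ and $u^0:=x^0$.

{\em Step 1:} Open stage $m$ with the single point $y^1:=u^m$.

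{\em Step 2:} Run the test of stage $m$ with $F=f$ and $\ell=f_m-\delta_m/2$. In case (c), call ${\rm COR}_m(s)$ and repeat Step 2.

{\em Step 3:} In case (a), let $u^{m+1}$ be the returned point. In case (b), set $u^{m+1}:=u^m$. Set $m:=m+1$ and go to Step 1.

\medskip
\noindent{\bf Procedure ${\rm COR}_m(s)$.} ({\em correction of the center})

{\em Step 1:} Let $k$ be the number of points of stage $m$. Compute $(V,y):={\rm MAX}_m(s)$ and store $s_k:=s/V$.

{\em Step 2:} Set $\bar s_k:=\sum_{l=1}^k s_l/(k+1-l)$. Compute $(V',y'):={\rm MAX}_m(\bar s_k)$ and store $y^{k+1}:=y'$.

\medskip
\noindent{\bf Procedure ${\rm MAX}_m(s)$.} ({\em rough maximization of $s$})

To {\em try} a number $V$ means to run the test of stage $m-1$ with
\begin{equation}\label{FV}
\ell=\ell_m,\qquad F=\max\{f,\ \ell_m+\delta_m(1-s/V)/15\}.
\end{equation}

{\em Step 1:} Set $i_-:=-4$ and $i_+:=\lceil\log_2(2KD_m/\rho_m)\rceil$. Try $2^{i_-}$.

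{\em Step 2:} While $i_+-i_->1$, try $2^i$ with $i=\lfloor(i_-+i_+)/2\rfloor$. Set $i_+:=i$ in case (b), and $i_-:=i$ in the other cases.

{\em Step 3:} Set $V:=2^{i_-}$. If its trial gave (a) with a point $y$, return $(V,y)$. If it gave (c) with a function $s'$, call ${\rm COR}_{m-1}(s')$ and go to Step 1.
\medskip

A correction at one stage may thus cause corrections at earlier stages. The point of the proof is that their total number at each stage is bounded over the whole run.

\begin{theorem}\label{main}
Suppose that {\bf (A1)}--{\bf (A3)} hold. Then (NCS) is well defined, and:

(i) $f(u^m)-f^*\le\Delta(3/4)^m$ for all $m$.

(ii) For $M\ge2$, the point $u^M$ is obtained after at most $CM^q\log^2M$ evaluations, where $C$ depends only on $q$ and $\kappa$.
\end{theorem}
{\bf Proof.} We divide the proof into four parts.

{\em Part 1: The levels.} We show by induction along the run that, at each open stage,
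\begin{equation}\label{inv}
f_m-f^*\le\delta_m,\qquad f(y^i)\le f_m+2\delta_m\ \mbox{ for all its points } y^i.
\end{equation}
The second relation is clear for $y^1$. For the other points it follows from (\ref{FV}) and Lemma \ref{test}(a). Given (\ref{inv}), we have $t_m-f^*\in[4\delta_m,5\delta_m]$ and $f(\bar x^m)\le t_m-2\delta_m$. Then (A3) gives
$$
B(\bar x^m,\rho_m)\subseteq S_m\subseteq B(\bar x^m,D_m),\qquad D_m\le10\kappa^3a_q.
$$
So the test in Step 2 of (NCS) has regular data. In case (a) we get $f_{m+1}\le f_m-\delta_m/4$, and in case (b) we get $f^*>f_m-\delta_m/2$. In both cases $f_{m+1}\le f_m$ and $f_{m+1}-f^*\le\delta_{m+1}$. This proves (\ref{inv}) and $S_{m+1}\subseteq S_m$.

Call an affine function $s$ an {\em obstacle} for stage $m$ if $s\ge0$ on $S_m$, $s(\bar x^m)=1$ and $\max_{S_m}s>\Lambda$. An obstacle has $\|\nabla s\|\le1/\rho_m$, hence
\begin{equation}\label{obst}
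\max_{S_m}s\le1+D_m/\rho_m.
\end{equation}
Since $1+10\kappa^3<\Lambda$, stage $0$ has no obstacles.

{\em Part 2: Procedure MAX.} Let $m\ge1$, let $s$ be affine and non-negative on $S_m$, and put $W(s)=\max_{S(\ell_m)}s$. Take $x^*\in X^*$ and $w\in S_{m-1}$. Since $f(w)-f^*\le5\delta_{m-1}<7\delta_m$, the point $w'=x^*+(w-x^*)/7$ lies in $S(\ell_m)$. From $s(w)=7s(w')-6s(x^*)$ we obtain
\begin{equation}\label{seven}
|s|\le7W(s)\quad\mbox{on } S_{m-1}.
\end{equation}
Suppose also that
\begin{equation}\label{range}
1/14\le W(s)\le2KD_m/\rho_m.
\end{equation}
If the trial of $V$ gives (b), then no point of $S(\ell_m)$ has $s\ge V$, so $W(s)<V$. Hence the trial of $2^{-4}$ does not give (b). The bisection therefore ends with a number $V$ such that $W(s)\le2V$ and whose trial gave (a) or (c).

In case (a), since $\delta_{m-1}/40=\delta_m/30$, the returned pair satisfies
\begin{equation}\label{max}
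y\in S_m,\qquad s(y)\ge V/2,\qquad W(s)\le2V.
\end{equation}
In case (c), (\ref{seven}) shows that the affine piece in (\ref{FV}) does not exceed $\ell_m+\delta_m\le t_{m-1}-2\delta_{m-1}$ on $S_{m-1}$. Thus $\{w\mid F(w)\le t_{m-1}\}=S_{m-1}$, and the data of this particular trial were regular. By Lemma \ref{test}, $s'$ is an obstacle for stage $m-1$.

{\em Part 3: The number of corrections.} We claim that a stage which is corrected only with obstacles undergoes fewer than $K$ corrections, and that each of them terminates. This is vacuous for stage $0$. Assume it for stage $m-1$, and consider the $k$-th correction of stage $m$, where $k\le K$.

Its obstacle $s$ satisfies (\ref{range}) by (\ref{obst}) and (\ref{seven}). By Part 2 and the induction hypothesis, ${\rm MAX}_m(s)$ terminates with (\ref{max}). In particular, $\Lambda<7W(s)\le14V$. The numbers $s(y^1),\dots,s(y^k)$ are non-negative with mean $1$, so each is at most $k$. Therefore
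\begin{equation}\label{sk}
0\le s_k\le14\ \mbox{ on } S_m,\qquad \max_{S_m}s_k\ge\frac12,\qquad
s_k(y^i)\le\frac{14k}{\Lambda}\le\frac1K\ \ (i\le k).
\end{equation}
Also $1/14\le W(s_l)\le2$ for all $l\le k$. So $\bar s_k$ satisfies (\ref{range}), and the second call of MAX terminates too.

Let $c$ and $E=HB(0,1)$, with $H$ symmetric and positive definite, satisfy (\ref{sand}) for $S_m$. Non-negativity on $c+E$ gives $\|H\nabla s_l\|\le s_l(c)\le14$. Hence $s_l\le(1+\kappa)s_l(c)$ on $S_m$, and so $s_l(c)\ge1/(4\kappa)$. By (\ref{max}) and (\ref{seven}),
\begin{equation}\label{harm}
\bar s_k(y^{k+1})\ge\frac{W(\bar s_k)}4\ge\frac{\bar s_k(c)}{28}\ge\frac{\ln(k+1)}{112\kappa}.
\end{equation}

Suppose that a $K$-th correction occurs, and consider
$$
\Sigma=\sum_{1\le i,l\le K,\ i\ne l}\frac{s_l(y^i)}{i-l}.
$$
Use (\ref{harm}) for the terms with $l<i$ and (\ref{sk}) for those with $l>i$. This gives
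$$
\Sigma\ge\frac{\ln K!}{112\kappa}-K\ge K\Bigl(\frac{\ln K-1}{112\kappa}-1\Bigr).
$$
On the other hand, $s_l(y^i)$ is the inner product of the vectors $(s_l(c),H\nabla s_l)$ and $(1,H^{-1}(y^i-c))$. Their norms are at most $14\sqrt2$ and $\sqrt2\kappa$. Lemma \ref{hilb} gives $\Sigma\le28\pi\kappa K<88\kappa K$. Hence $\ln K\le1+9968\kappa^2$, contrary to the choice of $K$. The claim is proved.

By Parts 1 and 2, all corrections in the run are indeed made with obstacles. So the method is well defined, every stage is opened, and (i) holds.

{\em Part 4: The number of evaluations.} Call one test in Step 2 of (NCS), or one pass through Steps 1--2 of MAX, an {\em attempt}. Before $u^M$ is found there are fewer than $KM$ corrections. Each attempt causes a correction, completes a call of MAX, or produces a new point $u^m$. So there are at most $(3K+1)M$ attempts. For $m<M$ we have $\log(D_m/\rho_m)=O(M)$. Hence an attempt contains $O(\log M)$ tests, and by Lemma \ref{test} each test uses $O(M^{q-1}\log M)$ evaluations. All these constants depend only on $q$ and $\kappa$. \QED

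\section{Modifications and Implementation}

The parameters need not be known. Enumerate, once and for all, the tuples $(q,r,\kappa,\Delta)$ with positive integers $q,\kappa,\Delta$ and rational $r\in[0,1]$. We interleave the corresponding runs in the standard way.

\medskip
\noindent{\bf Method (NCSI).}

Let copy $i$ of (NCS) start from $x^0$ with the $i$-th tuple. At each turn whose number is an odd multiple of $2^{i-1}$, let copy $i$ make its next evaluation. A copy that meets an undefined instruction is discontinued, and its turns are skipped. Keep the best point evaluated so far.

\begin{theorem}\label{free}
Suppose only that {\bf (A1)}--{\bf (A2)} hold, and apply (NCSI). Then:

(i) $\varphi_k-f^*\le\exp(-k^{1/(n+2)})$ for all large $k$, and all limit points of the sequence of best points belong to $X^*$.

(ii) For every tuple with rational $r$ for which {\bf (A3)} holds, and every $\varepsilon\in(0,1/16)$, we have $\varphi_k-f^*\le\varepsilon$ as soon as
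$$
k\ge C\log^q(1/\varepsilon)\,(\log\log(1/\varepsilon))^2.
$$
The constant $C$ depends only on the tuple, and not on $n$.
\end{theorem}
{\bf Proof.} If the tuple has number $i$, its copy is never discontinued and makes at least $\lfloor k/2^i\rfloor$ of the first $k$ evaluations. So (ii) follows from Theorem \ref{main}. As noted after (A3), some tuple with $q=n+1$ and $r=0$ is always valid, which gives the estimate in (i). The assertion on limit points follows from the continuity of $f$. \QED

For fixed parameters, (NCS) uses $O(n)$ arithmetic operations per evaluation on average and stores $O(q+KM)$ vectors. The proof gives $C=\exp(O(q^2+q\kappa^2))$ in Theorem \ref{main}. We do not know whether the exponential dependence on $\kappa$ is necessary.

This dependence comes only from the corrections. Suppose that, in addition to (A3), $x+E/\kappa\subseteq S(f^*+\eta\Delta)$ whenever $f(x)-f^*\le\eta\Delta/5$. This applies to $u^m$ and $S_m$. So any affine $s\ge0$ on $S_m$ with $s(u^m)=1$ is at most $1+2\kappa^2$ there. Lemmas \ref{key} and \ref{test} hold for any $\Lambda\ge1$, and with $\Lambda=3\kappa^2$ outcome (c) never occurs. Then (NCS) stores $O(q)$ vectors and needs $O(M^q\log M)$ evaluations, with a constant polynomial in $\kappa$ for fixed $q$.

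\section{Examples and a Lower Bound}

We first give classes with few scales. Take closed convex cones
$$
\R^n=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_q=\{0\}
$$
and exponents $1\le\alpha_1\le\dots\le\alpha_q$. Suppose that, near a solution $x^*$, the difference $f(x)-f^*$ lies between two positive multiples of
\begin{equation}\label{model}
\Phi(x)=\max_{1\le j\le q}\dist(x-x^*,Q_j)^{\alpha_j}.
\end{equation}
By compactness, the same is then true on every ball. Let $E_0$ have the semi-axis $e_j=(\eta/5)^{1/\alpha_j}$ on the orthogonal complement of ${\rm span}\,Q_j$ in ${\rm span}\,Q_{j-1}$. The set $S(f^*+\eta\Delta)-x^*$ lies in a fixed multiple of $E_0$. For a small fixed $\theta>0$ it contains $\sum_j\bigl(Q_{j-1}\cap B(0,\theta e_j)\bigr)$, since the points of this sum are within $q\theta e_j$ of $Q_j$. Each cone has interior points in its span, so the sum contains a translate of a fixed multiple of $E_0$. Hence (A3) holds with this $q$ and $r=1/\alpha_q$. The constant $\kappa$ depends on $q$, the exponents, the comparison and Lipschitz constants, and the widths of the cones in their spans.

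For instance, let the convex function $f$ be a maximum of finitely many functions with Lipschitz gradients, and let it grow quadratically at $x^*$. The directional derivative $f'(x^*;e)$ is polyhedral and non-negative. By Hoffman's error bound \cite{Hof52}, it is comparable with $\dist(e,Q_1)$, where $Q_1$ is its zero set. Also,
$$
0\le f(x^*+e)-f^*-f'(x^*;e)=O(\|e\|^2).
$$
So (\ref{model}) applies with exponents $1,2$, and $q=2$. Neither strict complementarity nor independence of the active gradients is needed.

Likewise, let $f$ be $C^2$ on a $C^2$ manifold $\mathcal M$ through $x^*$, and let $f(x)-f^*$ locally dominate a positive multiple of $\dist(x,\mathcal M)+\|x-x^*\|^2$, as in the setting of \cite{DJ22}. The distances to $\mathcal M$ and to its tangent plane at $x^*$ differ by $O(\|x-x^*\|^2)$. So again $q=2$, with $Q_1$ the tangent space.

Condition (A3) does not require a model such as (\ref{model}). If $f$ is semialgebraic, the semi-axes of the John ellipsoids of its level sets are semialgebraic functions of $\eta$. They are therefore comparable with rational powers of $\eta$, and we can take for $q$ the number of different exponents. For $r=0$, the shape condition concerns only the family of level sets. It then allows non-unique solutions and minima that are flatter than any power.

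We finally show that the exponent in (\ref{rate}) is exact, using the resisting oracle technique of \cite{NY83}.

\begin{theorem}\label{lower}
For every $q$ there are $\kappa$ and $\Delta$ with the following property. Let $M\ge1$ be an integer, $\nu=\binom{M+q}{q}$ and $n=2\nu$. For every deterministic method there are a function satisfying {\bf (A1)}--{\bf (A3)} with $x^0=0$ and the tuple $(q,1/q,\kappa,\Delta)$, and a choice of its subgradients, such that $\varphi_\nu-f^*\ge2^{-qM}$.
\end{theorem}
Since $\nu\ge M^q/q!$, any dimension-free estimate for this class has order at least $\log^q(1/\varepsilon)$.

\medskip\noindent
{\bf Proof.} {\em Part 1: A model function.} Consider the $\nu$ integer tuples with $0\le m_1\le\dots\le m_q\le M$. Order them by increasing $m_q$, breaking ties by decreasing $m_{q-1}$, then by decreasing $m_{q-2}$, and so on. Identify them with $1,\dots,\nu$. Let $\xi\in\R^\nu$ have the coordinates $2^{-(m_1+\dots+m_q)}$. Then $\xi_\nu=2^{-M}$ and $\|\xi\|\le\Gamma:=(4/3)^{q/2}$.

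A {\em $j$-block} consists of all indices with given $m_j,\dots,m_q$; it is an interval. For $0\le j<q$, let $Q_j$ be spanned by the restrictions of $\xi$ to the $(j+1)$-blocks, and let $Q_q=\{0\}$. For $(x,x')\in\R^\nu\times\R^\nu$, set
$$
\Phi(x,x')=\max_{1\le j\le q}\bigl(\dist(x-\xi,Q_j)^2+\|x'\|^2\bigr)^{\alpha_j/2},
\qquad \alpha_j=\frac q{q+1-j}.
$$
This is a convex function of the form (\ref{model}).

Let $x_k=0$, let $\bar x$ be obtained from $x$ by setting the coordinates $k,\dots,\nu$ to zero, and let $\|\bar x'\|\le\|x'\|$. We claim that
\begin{equation}\label{trunc}
\Phi(\bar x,\bar x')\le C_0\Phi(x,x'),\qquad C_0=(2+q\Gamma)^q.
\end{equation}
Write $\Phi(x,x')=\theta^q$ and $e=x-\xi$. Then $\theta>0$, and both $\dist(e,Q_j)$ and $\|x'\|$ are at most $\theta^{q+1-j}$. Let $k$ correspond to $(m_1,\dots,m_q)$, let $I_j$ be its $j$-block, and put $\omega_j=2^{-(m_j+\dots+m_q)}$.

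The projection of $e$ onto $Q_{j-1}$ equals $t_j\xi$ on $I_j$ for some number $t_j$. Here $t_1=-1$, and we set $t_{q+1}=0$. The norm of $\xi$ on $I_j$ is at least $\omega_j$. Comparing the projections onto $Q_{j-1}$ and $Q_j$, we get
$$
|t_j-t_{j+1}|\le b_j:=\theta^{q+1-j}/\omega_j.
$$
Put $b_{q+1}=1$. The ratios $b_j/b_{j+1}=\theta2^{m_j}$ are non-decreasing. So $b_j$ dominates either all the earlier terms or all the later ones. Therefore
\begin{equation}\label{uni}
|1+t_{j+1}|\le\min\{b_1+\dots+b_j,\ b_{j+1}+\dots+b_{q+1}\}\le qb_j.
\end{equation}

For $j<q$, compare $\bar x-\xi$ with the following element of $Q_j$. It equals the projection of $e$ onto $Q_j$ before $I_{j+1}$, and it equals $-\xi$ on $I_{j+1}$ and afterwards. The indices of $I_{j+1}$ preceding $k$ have $j$-th entry at least $m_j$, so $\xi$ has norm at most $\Gamma\omega_j$ on them. Hence
$$
\dist(\bar x-\xi,Q_j)\le\dist(e,Q_j)+\Gamma\omega_j|1+t_{j+1}|\le(1+q\Gamma)\theta^{q+1-j}
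$$
by (\ref{uni}). The same inequalities hold for $j=q$, because $\xi$ has norm at most $\Gamma\omega_q$ on the indices $k,\dots,\nu$. This proves (\ref{trunc}).

{\em Part 2: The answers.} For an orthonormal system $O=(o^1,\dots,o^\nu)$ in $\R^{2\nu}$, let $\Phi_O$ be the function $\Phi$ in which $x$ is the vector of coordinates along $O$ and $x'$ is the orthogonal remainder. We choose $O$ gradually. When the method asks about its $k$-th point $x^k$, let $Y_k$ be the span of $x^1,\dots,x^k,o^1,\dots,o^{k-1}$. Choose a unit vector $o^k\perp Y_k$, and put $Z_k=Y_k+\R o^k$. Complete $O$ provisionally by vectors orthogonal to $Z_k$, which is possible since $\dim Z_k\le2k$.

Let $y\in Y_k$ and $w\perp Z_k$. The points $y$ and $y+w$ have the same first $k$ coordinates, and the coordinates $k,\dots,\nu$ of $y$ vanish. The remainder of $y$ lies in $Y_k$ and is orthogonal to that of $w$. So (\ref{trunc}) gives $\Phi_O(y)\le C_0\Phi_O(y+w)$.

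Take an affine function on $Y_k$ supporting $\Phi_O|_{Y_k}$ at $x^k$. On $Y_k$ it is dominated by the finite convex function $y\mapsto C_0\min_{w\perp Z_k}\Phi_O(y+w)$. By the Hahn--Banach theorem, it extends to $Z_k$ with the same domination. Extend it further so that it is constant along $Z_k^\perp$. We obtain an affine function $\psi_k$ such that
\begin{equation}\label{psi}
\psi_k(x^k)=\Phi_O(x^k),\qquad \psi_k\le\Phi_O\ \mbox{ on } Y_k,\qquad \psi_k\le C_0\Phi_O\ \mbox{ on }\R^{2\nu}.
\end{equation}
Any two completions differ by an orthogonal map that fixes $Z_k$ pointwise. So (\ref{psi}) also holds for the final system $O$. We answer with the value $\max_{i\le k}\psi_i(x^k)$ and the gradient of the first maximizing function.

Set $f=\max\{\Phi_O,\psi_1,\dots,\psi_\nu\}$. For $i>k$ we have $x^k\in Y_i$, hence $\psi_i(x^k)\le\Phi_O(x^k)=\psi_k(x^k)$. All the answers are therefore correct for $f$.

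Next, $\Phi_O\le f\le C_0\Phi_O$. So $f^*=0$ and $f(0)\le\Delta:=\lceil C_0\Gamma^q\rceil$. The set $S(5\Delta)$ lies in a ball about the solution whose radius depends only on $q$. The function $f$ is bounded in terms of $q$ on the doubled ball, so its Lipschitz constant on $S(5\Delta)$ is bounded in terms of $q$ too. The cones in the model are subspaces, and the discussion of (\ref{model}) gives (A3) with $r=1/q$ and $\kappa$ depending only on $q$. Finally, each $x^k$ is orthogonal to $o^\nu$, so $f(x^k)\ge\xi_\nu^q=2^{-qM}$. \QED

Theorems \ref{free} and \ref{lower} differ only by the factor $(\log\log(1/\varepsilon))^2$, which comes from the two bisections. Whether it can be removed remains open.

\end{document}
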